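# Reaching Best-of-∞: The Generation Cost of Ensemble Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted ensemble of large language models (LLMs) answers a problem by a majority vote over its generations. The weights that maximize the limiting, or best-of-∞, accuracy fill a whole region. We ask which point of this region needs the fewest generations, and whether it can be found efficiently. If some point is reliable with $N$ generations, the max-margin point proposed in prior work can need about $N^2$. We give a linear programming method that needs about $N^{3/2}$, and prove that no polynomial-time method has a better exponent unless FPT = W[1]. For problems with at most $s$ answers, we determine the best polynomial-time approximation ratio under the same assumption. It is $\Theta(s^{1/2})$ for a fixed number of generations and $\Theta(s^{2/3})$ for the average cost of adaptive sampling.

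## 1 Introduction

Generating many answers and returning the most frequent one is a standard way to spend test-time compute (Wang et al., 2023). Komiyama, Oba and Oyamada (2025) studied this procedure for an ensemble in which each generation comes from LLM $i$ with probability $w_i$. With infinitely many generations, each problem is solved on a polytope of weights. The most accurate weights can therefore be found by a mixed-integer linear program (MILP).

The MILP leaves a choice open, because its optimal weights can approach their common limit at very different speeds. Komiyama et al. take the weights that maximize the smallest gap between a gold answer and its strongest rival. The gap, however, does not determine the speed.

**Example 1.** LLM 1 outputs the gold answer with probability $0.10$ and each of thirty wrong answers with probability $0.03$. LLM 2 outputs the gold answer with probability $0.54$ and one of those wrong answers otherwise. Every mixture is correct in the limit. The max-margin rule selects LLM 2, although the error exponent of LLM 1 is more than six times larger.

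This paper determines how close an efficient algorithm can come to the cheapest optimal weights. We first identify the cost of a weight vector, both for a fixed number of generations and for the adaptive sampler of Komiyama et al. (Section 2). We then measure the loss of the max-margin rule and reduce it by linear programming (Section 3).

Our main theoretical contribution is that these linear programs are optimal up to constants (Section 4). The hardness holds even when the ensemble can solve every problem, so that maximizing best-of-∞ accuracy is itself easy. Table 1 summarizes the results. Earlier work is reviewed in Appendix A.

**Table 1.** Worst-case guarantees. Here $s$ bounds the number of answers per problem and $C^*$ is the optimal cost. The last column assumes FPT ≠ W[1].

| Objective | Max margin | This paper | Impossible in polynomial time |
|---|---|---|---|
| Fixed $N$: cost, for arbitrary $s$ | $\Theta((C^*)^2)$ | $O((C^*)^{3/2})$ | $o((C^*)^{3/2})$ |
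| Fixed $N$: ratio to $C^*$ | $\Theta(s)$ | $O(s^{1/2})$ | $o(s^{1/2})$ |
| Adaptive: ratio to $C^*$ | unbounded, even for $s=2$ | $O(s^{2/3})$ | $o(s^{2/3})$ |

## 2 Ensemble weights in finite samples

There are $K$ LLMs and $Q$ problems. Problem $q$ has between $2$ and $s$ possible answers, including a gold answer $g_q$. LLM $i$ outputs answer $j$ with probability $p^q_{ij}$, and these rational numbers are the input. For $w$ in the probability simplex, define the answer distribution, the gold share and the gap by

$$
p^q_j(w)=\sum_i w_ip^q_{ij},\qquad \pi_q(w)=p^q_{g_q}(w),\qquad \Delta_q(w)=\pi_q(w)-\max_{j\ne g_q}p^q_j(w).
$$

The function $\pi_q$ is linear and $\Delta_q$ is concave.

We keep only the problems solved by a given optimal solution of the MILP. The region

$$
\mathcal W=\{w:\Delta_q(w)>0\text{ for all }q\}
$$

is then nonempty, and all its points have optimal best-of-∞ accuracy. To count the cost of a wrongly answered problem too, one can keep it and treat the elected answer as $g_q$.

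For $w\in\mathcal W$, the *cost* of problem $q$ is

$$
n_q(w)=\frac{\pi_q(w)}{\Delta_q(w)^2}.
$$

Since the gold answer is the mode and $\Delta_q\le\pi_q\le1$, we have

$$
\pi_q\ge\frac1s,\qquad \frac1{\pi_q}\le\frac1{\Delta_q}\le n_q\le\frac1{\Delta_q^2}. \tag{1}
$$

The adaptive sampler stops when a Bayes factor reaches a threshold $B$; Appendix B recalls the definition. Let $T_B$ be its number of generations when there is no cap. The next theorem shows that $n_q$ governs both ways of sampling. It uses standard arguments and is proved in Appendix B.

**Theorem 1** (Cost of a weight). *Fix $w\in\mathcal W$ and a problem $q$, and let $n=n_q(w)$.*

*(a) The error probability $e_N$ of a majority vote over $N$ generations, with ties broken uniformly, satisfies*

$$
\max\Big\{\frac14\Big(1-\frac1n\Big)^{2N},\ \frac12-\sqrt{\frac N{2n}}\Big\}\le e_N\le4\min\{s,n\}\,e^{-N/(12n)}.
$$

*(b) The limit of $\mathbb E[T_B]/\log B$ as $B\to\infty$ exists and lies in $[n,4n]$.*

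We therefore study two objectives,

$$
C_{\max}(w)=\max_q n_q(w),\qquad C_{\rm avg}(w)=\frac1Q\sum_q n_q(w).
$$

If $\delta\le1/(8s)$ and $C_{\max}(w)\ge2$, the least $N$ at which every problem has error at most $\delta$ is $\Theta(C_{\max}(w)\log(1/\delta))$. As $B\to\infty$, the adaptive sampler uses $\Theta(C_{\rm avg}(w)\log B)$ generations per problem on average.

By (1), both objectives attain their minima on $\mathcal W$. We denote these minima by $C^*_{\max}$ and $C^*_{\rm avg}$.

## 3 Choosing the weight

One family of problems underlies most of our lower bounds. Let the answers be $1,\dots,s$, with gold answer $1$, and fix $\eta\in[1/s,1]$.

- The *flat* distribution gives probability $(2s-1)/s^2$ to answer $1$ and $(s-1)/s^2$ to every other answer.
- The *split* distribution gives probability $(1+\eta)/2$ to answer $1$ and $(1-\eta)/2$ to answer $2$.

Let $\nu(\lambda)$ be the cost of their mixture with weight $\lambda$ on the split distribution.

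**Lemma 1** (Flat–split mixtures). *The gap is positive for every $\lambda\in[0,1]$, and*

$$
\nu(0)\le2s,\qquad \nu(\lambda)\le\frac3{\lambda\eta^2}\ \text{ if }\lambda\ge\frac1s,\qquad \nu(\lambda)\ge\frac{\lambda}{2(1/s+\lambda\eta)^2}.
$$

*Proof.* Answer $2$ is always a strongest rival, so the gap is $(1-\lambda)/s+\lambda\eta$. The gold share lies in $[\lambda/2,\lambda+2/s]$. The three bounds follow by substitution. ∎

For $\eta=s^{-1/2}$, both endpoints cost at most $3s$, while $\nu(s^{-1/2})\ge s^{3/2}/8$. A small amount of the split distribution adds much noise and little gap. Thus a mixture of two cheap LLMs can be expensive, and the sublevel sets of the cost are not convex.

### 3.1 Max margin

Let $w^{\rm mm}$ maximize $\min_q\Delta_q(w)$, and let $\gamma>0$ be the maximum. Since $\gamma$ is the value of a linear program, $\log(1/\gamma)$ is polynomial in the input length.

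**Theorem 2** (Loss of max margin).

*(a) Every instance satisfies $C_{\max}(w^{\rm mm})\le\min\{s,C^*_{\max}\}\,C^*_{\max}$.*

*(b) For every $s\ge2$, some instance with two LLMs and one problem has $C^*_{\max}\le2s$ and $C_{\max}(w^{\rm mm})\ge s^2/8$.*

*(c) For every $Q\ge2$, some instance with $K=s=2$ has $C_{\rm avg}(w^{\rm mm})\ge(Q/16)\,C^*_{\rm avg}$.*

*Proof.* (a) At a minimizer of $C_{\max}$, (1) gives $\Delta_q^{-2}=n_q/\pi_q\le\min\{s,C^*_{\max}\}C^*_{\max}$ for all $q$. The same bound therefore holds for $\gamma^{-2}$, and $C_{\max}(w^{\rm mm})\le\gamma^{-2}$.

(b) Take one flat LLM and one split LLM with $\eta=2/s$. The gap increases with $\lambda$, so max margin selects the split LLM. Its cost is at least $1/(2\eta^2)=s^2/8$.

(c) Give LLM 1 gap $2/Q$ on every problem. Give LLM 2 gap $1/Q$ on the first problem and gap $1$ on the others. Max margin selects LLM 1, whose average cost is at least $Q^2/8$. The average cost of LLM 2 is at most $2Q$. ∎

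### 3.2 A fixed number of generations

The required gap should grow with the gold share. For $\xi>0$, let $\mathcal P_q(\xi)$ be the set of weights with *scaled margin* $\xi$, meaning that

$$
\pi_q(w)-p^q_j(w)\ \ge\ \max\big\{\xi\,\pi_q(w),\ \xi/\sqrt s,\ \xi^2\big\}\qquad\text{for all }j\ne g_q. \tag{2}
$$

These constraints are linear in $w$, so $\mathcal P_q(\xi)$ is a polytope.

**Lemma 2** (Finite-budget polytope lemma). *If $\Delta_q(w)>0$ and $n_q(w)\le\xi^{-2}$, then $w\in\mathcal P_q(\xi)$. Conversely, every $w\in\mathcal P_q(\xi)$ has $\Delta_q(w)>0$ and $n_q(w)\le\xi^{-2}\min\{\sqrt s,\xi^{-1}\}$.*

*Proof.* The first hypothesis says that $\Delta_q\ge\xi\sqrt{\pi_q}$. By (1), $\sqrt{\pi_q}\ge\max\{\pi_q,s^{-1/2},\xi\}$, which gives (2).

Conversely, (2) gives $\pi_q/\Delta_q\le\xi^{-1}$ and $1/\Delta_q\le\xi^{-1}\min\{\sqrt s,\xi^{-1}\}$. Multiplying these inequalities proves the claim. ∎

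In particular, if each LLM alone solves a problem at cost at most $n$, then every mixture solves it at cost at most $n^{3/2}$. The example after Lemma 1 shows that this order is attained.

> **Algorithm 1** (Weights for fixed $N$). For $\xi=1,\frac12,\frac14,\dots$, test whether $\bigcap_q\mathcal P_q(\xi)$ is nonempty. Return a point of the first nonempty intersection.

Because $s$ is only an upper bound, we may round it up to a square here and to a cube in Section 3.3. All coefficients are then rational.

**Theorem 3** (Fixed $N$). *Algorithm 1 runs in polynomial time and returns $w\in\mathcal W$ with*

$$
C_{\max}(w)\le8\,C^*_{\max}\sqrt{\min\{s,C^*_{\max}\}}.
$$

*Proof.* By the first part of Lemma 2, the search stops at some $\xi\ge\frac12(C^*_{\max})^{-1/2}\ge\gamma/2$. The second part gives the bound. ∎

Lemma 2 concerns one problem at a time, so (2) can also replace the margin constraint inside the MILP. This needs no additional integer variables. The same guarantee then holds against all MILP optima, including those that solve a different set of problems.

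### 3.3 Adaptive sampling

For the average cost we need a convex approximation of the function $n_q$ itself.

**Lemma 3** (Convex surrogate). *The function*

$$
U_q(w)=\frac{\max\{\pi_q(w),s^{-1/3}\}^3}{\Delta_q(w)^2}
$$

*is convex on $\mathcal W$ and satisfies $U_q\le n_q\le s^{2/3}U_q$.*

*Proof.* For $x,y>0$ we have $x^3/y^2=\max_{r\ge0}(3r^2x-2r^3y)$. Substituting a convex $x$ and a concave $y$ gives a convex function.

If $\pi_q\le s^{-1/3}$, then $n_q/U_q=s\pi_q$. Otherwise $n_q/U_q=\pi_q^{-2}$. By (1), both values lie in $[1,s^{2/3}]$. ∎

Put $d=\gamma^2/Q$. By (1), every minimizer of $C_{\rm avg}$ or of $C_{\max}$ has $\Delta_q\ge d$ for all $q$.

Let $\psi(x,y)$ be the maximum of $3r^2x-2r^3y$ over the powers of two $r\in[1,1/d]$. At $r=\theta x/y$ this expression equals $(3\theta^2-2\theta^3)x^3/y^2$. When $1\le x/y\le1/d$, some permitted $r$ has $\theta\in(1/2,1]$. Hence

$$
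\frac{x^3}{2y^2}\le\psi(x,y)\le\frac{x^3}{y^2}\qquad(d\le y\le x\le1). \tag{3}
$$

> **Algorithm 2** (Weights for adaptive sampling). Minimize $\sum_q\psi\big(\max\{\pi_q(w),s^{-1/3}\},\Delta_q(w)\big)$ subject to $\Delta_q(w)\ge d$ for all $q$.

**Theorem 4** (Adaptive sampling). *Algorithm 2 is a linear program of polynomial size. Its solution $w\in\mathcal W$ satisfies $C_{\rm avg}(w)\le2s^{2/3}C^*_{\rm avg}$.*

*Proof.* Each summand is a maximum of polynomially many affine functions of $w$. By (3) and Lemma 3, on the feasible set it lies between $n_q/(2s^{2/3})$ and $n_q$. A minimizer of $C_{\rm avg}$ is feasible. ∎

### 3.4 Small ensembles

The examples in Theorem 2 use only two LLMs. For ensembles of bounded size, the loss can be reduced to a constant. The proof is in Appendix C.

**Theorem 5** (Few LLMs). *In polynomial time, one can approximate $C^*_{\max}$ within a factor $O(K)$ and $C^*_{\rm avg}$ within a factor $O(K^2)$, independently of $s$.*

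## 4 Limits of efficient weight selection

The exponents in Theorems 3 and 4 come from simple convex approximations. We now show that no efficient method improves on them.

Throughout this section, algorithms are deterministic, $\ell$ is the input length, and $\rho:\mathbb N\to\mathbb N$ is a positive, nondecreasing, computable function. The assumption FPT ≠ W[1] says that $k$-cliques cannot be detected in time $G(k)\,\mathrm{poly}(\ell)$ for any computable $G$. All proofs are in Appendix D.

**Theorem 6** (Matching hardness). *Assume FPT ≠ W[1]. No polynomial-time algorithm returns, on every instance with $\mathcal W\neq\emptyset$, a weight $w\in\mathcal W$ with any one of the following guarantees:*

*(a) $C_{\max}(w)\le\rho(s)\,C^*_{\max}$, where $\rho(s)=o(s^{1/2})$;*

*(b) $C_{\max}(w)\le\rho(\lceil C^*_{\max}\rceil)$, where $\rho(x)=o(x^{3/2})$;*

*(c) $C_{\rm avg}(w)\le\rho(s)\,C^*_{\rm avg}$, where $\rho(s)=o(s^{2/3})$.*

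The proof turns low cost into a sparsity constraint. For a set $S$ of LLMs, consider a problem on which the members of $S$ are split and the others are flat. It is cheap when $S$ has zero weight or large weight, and expensive in between. We include enough sets $S$ that any weight vector with appreciable mass on tiny coordinates falls in between for some of them. Cheap weights must therefore concentrate on a few LLMs. Further problems force these LLMs to form a dominating set in a given graph.

The same idea gives a statement directly about accuracy. Below the exponent $3/2$, it is hard even to keep the accuracy bounded above one half.

**Theorem 7** (The $3/2$ law). *Fix a rational $\varepsilon\in(0,1/6)$. Suppose we are given an instance and an integer $N\ge2$, and some $w\in\mathcal W$ has error at most $\varepsilon$ on every problem with $N$ generations.*

*(a) The output of Algorithm 1 has error at most $\varepsilon$ on every problem with $O(N^{3/2}\log(N/\varepsilon))$ generations.*

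*(b) Unless FPT = W[1], no polynomial-time algorithm always finds a weight in $\mathcal W$ and a budget $N'\le N^{3/2-\varepsilon}$ whose expected accuracy, averaged over the problems, is at least $1/2+2\varepsilon$.*

Finally, for fixed $N$, more computation buys cheaper weights at a rate that we determine up to a logarithm in the exponent.

**Theorem 8** (Computation versus generations). *Let $\rho(s)=o(\sqrt s)$. One can approximate $C^*_{\max}$ within a factor $O(\rho(s))$ in time $\ell^{O(1+s\log(2Q)/\rho(s)^2)}$. Under the Exponential Time Hypothesis (ETH), no algorithm finds weights with this ratio in time $G(s)\,\ell^{o(s/\rho(s)^2)}$ for any computable $G$.*

In particular, for fixed $s$ a universal constant ratio is achievable in quasi-polynomial time. This is why our lower bounds use parameterized complexity.

## 5 Conclusion

Weights with the same best-of-∞ accuracy can need very different numbers of generations. The max-margin choice can square the necessary budget. A scaled margin reduces the exponent to $3/2$, and this is the limit of efficient computation unless FPT = W[1]. Adaptive sampling has a different threshold, with ratio $s^{2/3}$ in place of $s^{1/2}$.

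These are worst-case results for known answer distributions, and we have not measured the savings on real benchmarks. The optimal dependence on $K$ remains open. So does the corresponding question for samplers that choose the next LLM from the answers already seen.

## Appendix A. Related work

**Weights of LLM ensembles.** The ensemble model, the polytope description, the MILP, the max-margin rule and the adaptive sampler are due to Komiyama et al. (2025). Zhang and Amini (2026) study how many training problems and generations are needed to learn accurate weights, using an additive margin buffer. Their question is statistical, whereas our lower bounds hold when all distributions are known.

**Planning queries.** The closest computational work is by Dean et al. (2026). They allocate queries among LLMs for a maximum a posteriori classifier with known likelihoods. They prove NP-hardness of exact optimization by a reduction from set cover, and give an asymptotic approximation scheme for a surrogate. In a majority vote, the weights also determine which answer wins, and votes from a correct LLM can slow the ensemble down. Our hardness comes from this effect. To our knowledge, the thresholds in Table 1 are new.

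**Finding the mode.** The quantity $\pi/\Delta^2$ is the known sample complexity of mode estimation (Shah et al., 2020). Huang et al. (2026) analyze the asymptotic cost of Bayesian stopping for LLM answers. Theorem 1 adapts such results to our setting. Li and Li (2026) show that merging wrong answers cannot help a plurality vote, an effect related to Example 1.

**Techniques.** Secant relaxations, as in Lemma 2, go back at least to Falk and Soland (1969). Bound tightening, as in Appendix C, is standard in global optimization. Shivaswamy and Jebara (2010) measure a classifier's margin relative to the spread of the data. Theorem 8 enumerates sparse mixtures, following Althöfer (1994) and Lipton et al. (2003). Our reductions use pairwise independent hashing (Carter and Wegman, 1979) and a theorem of Karthik et al. (2019), stated in Appendix D.

## Appendix B. Proof of Theorem 1

We drop $q$ and $w$ from the notation. Let $\pi'=\pi-\Delta$ be the probability of a strongest rival.

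**Upper bound in (a).** Consider a group of wrong answers with total probability $m<\pi$. By Chernoff's bound, it receives at least as many votes as the gold answer with probability at most

$$
\inf_{z\ge1}\big(1+m(z-1)+\pi(z^{-1}-1)\big)^N\le e^{-N(\sqrt\pi-\sqrt m)^2}.
$$

Put each wrong answer of probability at least $\pi/4$ in its own group. Pack the rest greedily into groups of probability at most $\pi/2$, so that all but at most one have probability at least $\pi/4$. The number of groups is at most $4(1-\pi)/\pi+1\le4/\pi\le4\min\{s,n\}$.

For a group of the first kind, $(\sqrt\pi-\sqrt m)^2\ge\Delta^2/(4\pi)=1/(4n)$. For a group of the second kind, it is at least $(1-2^{-1/2})^2\pi\ge1/(12n)$. A union bound finishes the proof.

**Lower bound in (a).** Exchange the probabilities of the gold answer and its strongest rival. The Bhattacharyya coefficient of the two distributions is $1-(\sqrt\pi-\sqrt{\pi'})^2\ge1-1/n$. With $x=(1-1/n)^{2N}$, their $N$-fold products are thus within total variation distance $\sqrt{1-x}$.

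The vote returns the gold answer with probability $1-e_N$ under the first distribution. By symmetry, it does so with probability at most $e_N$ under the second. Hence $1-2e_N\le\sqrt{1-x}$. The two bounds follow from $\sqrt{1-x}\le1-x/2$ and $1-x\le2N/n$.

**Part (b).** Suppose $t$ generations have produced $s_t$ distinct answers, with counts $N_1\ge\dots\ge N_{s_t}$. Fix $\alpha>0$. Let $P_t$ be the probability that the first coordinate of a $\mathrm{Dirichlet}(N_1,\dots,N_{s_t},\alpha)$ vector is its largest. The sampler stops when

$$
\mathrm{BF}(t)=s_t\frac{P_t}{1-P_t}\ge B.
$$

Put $a=N_1$ and $b=\max\{N_2,\alpha\}$, with $N_2=0$ if $s_t=1$. Let $\beta_t=\Pr[G_a<G_b]$, where $G_a,G_b$ are independent unit-scale Gamma variables of shapes $a,b$. The Gamma representation of the Dirichlet distribution gives $\beta_t\le1-P_t\le s\beta_t$.

Define

$$
I(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
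$$

With $x=(a-b)/(a+b)$, we have $I(a,b)=(a+b)\sum_{m\ge1}x^{2m}/(2m(2m-1))$. Therefore

$$
\frac{(a-b)^2}{2(a+b)}\le I(a,b)\le\frac{(a-b)^2}{a+b}. \tag{4}
$$

In particular, $I_0=I(\pi,\pi')$ satisfies $n\le1/I_0\le4n$.

Almost surely, $a/t\to\pi$ and $b/t\to\pi'$. When $a>b$, Chernoff's bound gives

$$
\beta_t\le(1+x)^{-a}(1-x)^{-b}=e^{-I(a,b)}.
$$

For a matching lower bound, write $\beta_t=\Pr[\mathrm{Beta}(a,b)<1/2]$. By Stirling's formula, $t^{-1}$ times the log density at $y$ converges uniformly on $[1/4,1/2]$ to

$$
\pi\log\frac{y(\pi+\pi')}{\pi}+\pi'\log\frac{(1-y)(\pi+\pi')}{\pi'},
$$

where the second term is zero if $\pi'=0$. This function is continuous and equals $-I_0$ at $y=1/2$. Integrating over a short interval ending at $1/2$ gives $\liminf t^{-1}\log\beta_t\ge-I_0$.

It follows that $t^{-1}\log\mathrm{BF}(t)\to I_0$ almost surely. Each $\mathrm{BF}(t)$ is finite, so $T_B/\log B\to1/I_0$ almost surely.

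To pass to expectations, take $t\ge\max\{4\alpha/\Delta,\ 16\Delta^{-2}\log(s(B+1))\}$. If all empirical frequencies are within $\Delta/4$ of their means, then $a-b\ge t\Delta/2$ and $a+b\le2t$. By (4),

$$
1-P_t\le se^{-t\Delta^2/16}\le\frac1{B+1},
$$

so the sampler has stopped. Hoeffding's inequality now gives $\Pr[T_B>t]\le2se^{-t\Delta^2/8}$. Thus the variables $T_B/\log B$ with $B\ge e$ are uniformly integrable, and their means converge to $1/I_0$. ∎

## Appendix C. Proof of Theorem 5

Let $w^*$ minimize the objective under consideration, with value $C^*$. We run the procedure below for every power of two $C\in[1,2/\gamma^2]$ and return the best result. Runs that encounter an empty polytope are discarded. It suffices to analyze the run with $C^*\le C<2C^*$.

Maintain a vector $b$, initially all ones, and put $u_q=\sum_ib_ip^q_{i,g_q}$. Define a polytope $\mathcal R(b)\subseteq\mathcal W$ by the constraints $\Delta_q\ge d$ together with the following.

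- For $C_{\max}$, require $\pi_q\le r_q\Delta_q$ for all $q$, where $r_q$ is $\sqrt{Cu_q}$ rounded up to a power of two.
- For $C_{\rm avg}$, require $Q^{-1}\sum_q\psi(\pi_q,\Delta_q)/u_q^2\le C$.

In both cases, linear optimization over $\mathcal R(b)$ is a linear program of polynomial size. If $b\ge w^*$ coordinatewise, then $u_q\ge\pi_q(w^*)$, and hence $w^*\in\mathcal R(b)$.

For each $i$, compute $w^{(i)}\in\mathcal R(b)$ maximizing the $i$th coordinate. If some $i$ has $b_i>1/(Ks)$ and $w^{(i)}_i\le b_i/2$, halve $b_i$ and repeat. Each halving preserves $b\ge w^*$, and there are at most $K\log_2(2Ks)$ of them.

At termination, return $\bar w=K^{-1}\sum_iw^{(i)}\in\mathcal R(b)$. Every $i$ satisfies $b_i\le2K\bar w_i+1/(Ks)$. By (1),

$$
u_q\le2K\pi_q(\bar w)+1/s\le3K\pi_q(\bar w).
$$

In the first case, $n_q(\bar w)\le r_q^2/\pi_q(\bar w)\le12KC$. In the second case, (3) gives

$$
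n_q\le\frac{2\psi(\pi_q,\Delta_q)}{\pi_q^2}\le\frac{18K^2\,\psi(\pi_q,\Delta_q)}{u_q^2}
$$

at $\bar w$, so $C_{\rm avg}(\bar w)\le18K^2C$. ∎

## Appendix D. Proofs of Theorems 6–8

A set of vertices is *dominating* if it meets every closed neighborhood. We use the following result.

**Theorem 9** (Karthik, Laekhanukit and Manurangsi, 2019). *Let $F$ and $G$ be computable functions. Given an integer $k$ and a $K$-vertex graph with a dominating set of size at most $k$, consider the task of finding a dominating set of size at most $F(k)$. Unless FPT = W[1], it cannot be done in time $G(k)K^{O(1)}$. Under ETH, it cannot be done in time $G(k)K^{o(k)}$.*

### D.1 The construction

Fix a graph on $[K]$ with an unknown dominating set $D$ of size at most $k$. There is one LLM for each vertex. Write $w(S)=\sum_{i\in S}w_i$, and let $w^D$ be uniform on $D$. The parameters $s\ge2k+1$ and $\eta\in[1/s,1]$ are chosen later. We use two kinds of problems.

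*Vertex problems.* For each vertex $v$, the LLMs in its closed neighborhood $\Gamma(v)$ always output the gold answer. The others answer uniformly from a common set of $2k$ wrong answers. If $\lambda=w(\Gamma(v))$, the gold share is $\lambda$ and the gap is $\lambda-(1-\lambda)/(2k)$. The gap is positive exactly when $\lambda>1/(2k+1)$. Under $w^D$ we have $\lambda\ge1/k$, so the gap is at least $\lambda/2$ and the cost is at most $4k\le2s$.

*Test problems.* In the test of a set $S\subseteq[K]$, the LLMs in $S$ use the split distribution and the others use the flat distribution. The gap is always positive, and the cost is $\nu(w(S))$.

Thus $w^D\in\mathcal W$. Each $w^D(S)$ is either zero or at least $1/k$, so Lemma 1 gives

$$
n_q(w^D)\le\begin{cases}3k/\eta^2&\text{if $q$ tests a set that meets $D$,}\\ 2s&\text{otherwise.}\end{cases} \tag{5}
$$

Given $L$, call a coordinate *light* if $w_i\le1/L$. Call $w$ *$L$-diffuse* if its light coordinates have total weight at least $1/(3k)$.

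**Lemma 4** (Decoding). *If $w\in\mathcal W$ is not $L$-diffuse, then $\{i:w_i>1/L\}$ is a dominating set of size less than $L$.*

*Proof.* Each closed neighborhood has weight greater than $1/(2k+1)\ge1/(3k)$, so it contains a coordinate that is not light. There are fewer than $L$ such coordinates. ∎

For a power of two $M$, let $\mathcal H_M$ be a uniform, pairwise independent family of maps $h:[K]\to[M]$ of size $O((K+M)^2)$. For example, take all affine maps over the smallest binary field with at least $\max\{K,M\}$ elements, and keep $\log_2M$ output bits.

**Lemma 5** (Detecting diffuse weights). *Let $w$ be $L$-diffuse.*

*(a) Suppose $0<\tau\le1/(6k)$, $L\ge2/\tau$ and $M\ge4/\tau$. Then some $h\in\mathcal H_M$ and $J\subseteq[M]$ satisfy $\tau\le w(h^{-1}(J))\le2\tau$.*

*(b) Suppose $0<\varepsilon<1/3$ and $L\ge12kM/\varepsilon$. Then at least a $1-2\varepsilon$ fraction of the maps $h\in\mathcal H_M$ satisfy*

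$$
\frac1{6kM}\le w(h^{-1}(1))\le\frac1{\varepsilon M}. \tag{6}
$$

*Proof.* Let $m\ge1/(3k)$ be the total light weight, and choose $h$ uniformly.

(a) Call a bucket $h^{-1}(j)$ small if its weight is at most $\tau$. A light coordinate has weight at most $\tau/2$. The other coordinates in its bucket have expected weight at most $1/M\le\tau/4$. By Markov's inequality, its bucket is small with probability at least $1/2$.

Hence, for some $h$, the small buckets have total weight at least $m/2\ge\tau$. Add them one at a time until their weight first reaches $\tau$. The resulting weight is at most $2\tau$.

(b) By Markov's inequality, the upper bound fails with probability at most $\varepsilon$. Let $Y$ be the light weight in bucket $1$. Its mean is $m/M$. By pairwise independence, its variance is at most $M^{-1}\sum_{i\text{ light}}w_i^2\le m/(LM)$. Chebyshev's inequality gives

$$
\Pr\Big[Y<\frac m{2M}\Big]\le\frac{4M}{Lm}\le\varepsilon.
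$$

Since $m/(2M)\ge1/(6kM)$, this proves the claim. ∎

In each reduction below, $s$, $M$ and $L$ are computable functions of $k$ alone. The instance is built in time $G(k)K^{O(1)}$ for a computable $G$. By Lemma 4 and Theorem 9, it suffices to show that the assumed algorithm returns a weight that is not $L$-diffuse.

### D.2 Proof of Theorem 6(a) and (b)

For an integer $t\ge6$, set

$$
s=kt^2,\qquad\eta=\frac1t,\qquad\tau=\frac1{kt},\qquad L=2kt.
$$

Let $M$ be the least power of two that is at least $4kt$. The instance consists of the vertex problems and the tests of $h^{-1}(J)$ for all $h\in\mathcal H_M$ and $J\subseteq[M]$.

If $w\in\mathcal W$ is $L$-diffuse, Lemma 5(a) gives a test whose set has weight $\lambda\in[\tau,2\tau]$. Since $\tau\eta=1/s$, Lemma 1 gives $\nu(\lambda)\ge\tau s^2/18=st/18$. Together with (5), this shows that

$$
C^*_{\max}\le3s,\qquad\text{while}\qquad C_{\max}(w)\ge\frac{st}{18}\ \text{ for every $L$-diffuse }w\in\mathcal W. \tag{7}
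$$

For (a), choose the least $t\ge6$ with $54\rho(kt^2)<t$. For (b), choose the least $t\ge6$ with $\rho(3kt^2)<kt^3/18$. The growth assumptions ensure that $t$ exists, and it is computable from $k$. In both cases the output has $C_{\max}(w)<st/18$, so it is not $L$-diffuse. ∎

### D.3 Proof of Theorem 6(c)

Let $M\ge2k+1$ be a power of two, and put $L=\lceil12kM/\varepsilon\rceil$. The instance consists of the vertex problems and, for each $h\in\mathcal H_M$, $\lceil K/\varepsilon\rceil$ copies of the test of $h^{-1}(1)$. The vertex problems form at most an $\varepsilon$ fraction of the instance. By Lemma 5(b), if $w$ is $L$-diffuse, then at least a $1-3\varepsilon$ fraction of all problems are tests satisfying (6).

Now take $\varepsilon=1/6$, $s=M^3$ and $\eta=M^{-2}$. At most a $k/M$ fraction of the tested sets meet $D$. By (5),

$$
C^*_{\rm avg}\le2s+\frac kM\cdot3kM^4\le5k^2s.
$$

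If $w\in\mathcal W$ is $L$-diffuse, at least half of the problems are tests with $\lambda\in[1/(6kM),6/M]$. For these tests $1/s+\lambda\eta\le7/s$, so Lemma 1 gives $\nu(\lambda)\ge s^2/(588kM)$. Therefore

$$
\frac{C_{\rm avg}(w)}{C^*_{\rm avg}}\ge\frac{s^2/(1176kM)}{5k^2s}=\frac{M^2}{5880k^3}.
$$

Since $\rho(M^3)=o(M^2)$, we can compute from $k$ an $M$ with $\rho(M^3)<M^2/(5880k^3)$. For this $M$, the output is not $L$-diffuse. ∎

### D.4 Proof of Theorem 7

(a) Since $\varepsilon<1/4$, the second lower bound in Theorem 1(a) shows that the promised weight has $n_q\le8N$ for all $q$. Theorem 3 then returns a weight with $C_{\max}=O(N^{3/2})$. The upper bound in Theorem 1(a) gives the claim.

(b) Use the instance in the first paragraph of D.3, with the given $\varepsilon$ and with $s=M^2$, $\eta=1/M$. By (5), every problem has $n_q(w^D)\le3ks$. By Theorem 1(a), the promise holds for

$$
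N=\lceil36ks\log(4s/\varepsilon)\rceil.
$$

A test satisfying (6) has $1/s+\lambda\eta\le2/(\varepsilon s)$. By Lemma 1, its cost is at least

$$
\nu_0=\frac{\varepsilon^2M^3}{48k}.
$$

For fixed $k$, we have $N^{3/2-\varepsilon}=o(M^3)$. We can therefore compute an $M$ for which $\sqrt{N^{3/2-\varepsilon}/(2\nu_0)}<\varepsilon/4$. By Theorem 1(a), each such test then has accuracy at most $1/2+\varepsilon/4$ at every budget $N'\le N^{3/2-\varepsilon}$.

An $L$-diffuse weight thus has average accuracy at most

$$
3\varepsilon+(1-3\varepsilon)\Big(\frac12+\frac\varepsilon4\Big)<\frac12+2\varepsilon.
$$

The output is therefore not $L$-diffuse. ∎

### D.5 Proof of Theorem 8

**Algorithm.** Let $w^*$ minimize $C_{\max}$, and write $\pi^*_q=\pi_q(w^*)$. Put $\kappa=\rho(s)^2/s$ and $m=\lceil10\log(4Q)/\kappa\rceil$. Draw $m$ LLMs independently from $w^*$, and let $v$ be their empirical distribution.

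The number $\pi_q(v)$ is an average of independent variables in $[0,1]$, each with mean $\pi_q^*$ and variance at most $\pi^*_q$. Bernstein's inequality gives

$$
\Pr\big[|\pi_q(v)-\pi^*_q|\ge(\pi^*_q+\kappa)/2\big]\le2e^{-m\kappa/10}\le\frac1{2Q}.
$$

Hence one of the at most $K^m$ possible vectors $v$ satisfies, for every $q$,

$$
a_q:=\max\Big\{\frac1s,\frac{2\pi_q(v)-\kappa}3\Big\}\le\pi^*_q\le2\pi_q(v)+\kappa=:b_q.
$$

If $\pi_q(v)\ge\kappa$, then $b_q/a_q\le9$. Otherwise $b_q/a_q\le3\kappa s=3\rho(s)^2$.

For this $v$, consider the linear constraints

$$
\Delta_q(w)\ge\xi\sqrt{a_q},\qquad\Delta_q(w)\ge\xi\,\pi_q(w)/\sqrt{b_q}\qquad\text{for all }q.
$$

The weight $w^*$ satisfies them whenever $\xi\le(C^*_{\max})^{-1/2}$. Every solution has

$$
n_q(w)\le\xi^{-2}\sqrt{b_q/a_q}\le3\rho(s)\,\xi^{-2}.
$$

We enumerate all $v$ and all powers of two $\xi\in[\gamma/2,1]$, and return the best solution found. Rounding $a_q$ down and $b_q$ up to powers of four makes the coefficients rational at a constant loss. The ratio is $O(\rho(s))$ and the running time is $K^m\,\mathrm{poly}(\ell)$.

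**Lower bound.** Suppose an algorithm achieves ratio $c\rho(s)$ in the stated time, where $c\ge1$ is an integer. Use the instance of D.2 with the least $t\ge6$ such that $t>54c\rho(kt^2)$. By (7) and Lemma 4, the output yields a dominating set of size less than $2kt$.

We have $t\ge55$, so minimality of $t$ and monotonicity of $\rho$ give $t-1\le54c\rho(s)$. Thus

$$
\frac{s}{\rho(s)^2}=\frac{kt^2}{\rho(s)^2}\le(55c)^2k.
$$

Since $s\ge k$, the exponent $o(s/\rho(s)^2)$ is $o(k)$. The total running time is then $G'(k)K^{o(k)}$ for a computable $G'$, which contradicts Theorem 9 under ETH. ∎
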